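# Second-Order Nonlinear Stepsize Control with Newton Models: Sharp Complexity Exponents for the Gradient Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract** Grapiglia, Yuan and Yuan (J Optim Theory Appl 171:980–997, 2016) showed that second-order nonlinear stepsize control algorithms meet a gradient tolerance $\varepsilon_F$ and a curvature tolerance $\varepsilon_H$ within $O(\max\{\varepsilon_F^{-3},\varepsilon_H^{-3}\})$ iterations. We determine how far the exponent of $\varepsilon_F$ can be lowered when the radius is proportional to $\max\{\|\nabla f\|,-\lambda_{\min}(\nabla^2f)\}^\beta$. We assume a bounded and Lipschitz Hessian, a second-order Taylor model (possibly regularized), and algorithmic constants that do not depend on the tolerances. For every $\beta\in[0,1]$, we find the best exponent over all deterministic rules for the step and the stepsize parameter. Its smallest value is $1+1/\sqrt2$. For randomized rules with a bounded stepsize parameter and a first-order stopping test, we prove bounds that match up to a logarithm. The smallest exponent is then $1+1/\sqrt3$.

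**Keywords** Worst-case complexity · Lower bounds · Trust-region methods · Negative curvature · Randomized algorithms

**Mathematics Subject Classification** 90C30 · 65K05 · 49M15 · 90C60 · 68Q25

## 1 Introduction

This paper concerns the limits of a class of methods for smooth nonconvex minimization. Toint [1] introduced nonlinear stepsize control (NSC) as a common description of trust-region and regularization algorithms. Grapiglia, Yuan and Yuan [2] proposed a second-order version, in which the radius scales with a power $\beta$ of the larger of the gradient norm and the negative curvature. The choice $\beta=0$ gives the classical trust-region method [3], and $\beta=1$ gives a variant of the method of Fan and Yuan [4]. For all $\beta$, they proved the bound $O(\max\{\varepsilon_F^{-3},\varepsilon_H^{-3}\})$.

Better bounds are known for related radius rules, namely $O(\max\{\varepsilon_F^{-2}\varepsilon_H^{-1},\varepsilon_H^{-3}\})$ in [5,6] and $O(\max\{\varepsilon_F^{-2},\varepsilon_H^{-3}\})$ in [7]. Among all second-order methods, the optimal dimension-free order in $\varepsilon_F$ is $\varepsilon_F^{-3/2}$ [8,9]. Trust-region methods reach it, at least up to logarithms, by modifying the acceptance test and the radius update [10,11,12], or by fixing the radius in terms of the tolerance (Ye's method, see [7, Sect. 2.5]).

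On the negative side, Cartis, Gould and Toint [13] gave examples on which Newton steps need essentially $\varepsilon_F^{-2}$ iterations. Jiang, Marumo, Jiang and Takeda [14] recently showed that a broad class of conventional radius updates cannot achieve $O(\varepsilon_F^{-3/2})$ without knowing the tolerance. Both results concern exactly solved subproblems. The NSC framework leaves the step largely free, so a well-chosen step might avoid such examples.

We make three contributions, all for exact Hessians and Taylor or regularized models.

1. We prove an $\Omega(\varepsilon_F^{-p(\beta)})$ lower bound, in two variables, for every deterministic choice of steps and updates that the framework allows. Here $p(\beta)=2$ for $\beta\le1/2$, and $p$ has its minimum $1+1/\sqrt2$ at $\beta=1/\sqrt2$.
2. We show that exact trust-region steps with a capped stepsize parameter need $O(\max\{\varepsilon_F^{-p(\beta)},\varepsilon_H^{-3}\})$ iterations. This method uses the classical ratio test and no problem constants.
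3. We determine, up to a logarithm, the first-order complexity of randomized rules with a bounded stepsize parameter. At $\beta=1/\sqrt3$, such a rule is polynomially faster in the worst case than every deterministic one.

Section 2 describes the class of algorithms. Sections 3 and 4 treat the deterministic and the randomized case, and Sect. 5 lists what remains open.

## 2 Preliminaries on the Second-Order NSC Framework

We minimize $f:\mathbb R^n\to\mathbb R$ starting from $x_1=0$. For $L\ge1$, let $\mathcal F(L)$ be the set of $C^2$ functions, in any dimension, such that

$$\|\nabla^2f(x)\|\le L,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|,\qquad f(0)-\inf f\le L .$$

Fix $\beta\in[0,1]$. At an iterate $x_k$ with stepsize parameter $\delta_k$, write $g_k=\nabla f(x_k)$, $H_k=\nabla^2f(x_k)$ and

$$\theta_k=\max\{0,-\lambda_{\min}(H_k)\},\qquad \upsilon_k=\max\{\|g_k\|,\theta_k\},\qquad \Delta_k=\delta_k\upsilon_k^\beta .$$

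The decrease in the Taylor model is $P_k(s)=-g_k^Ts-\frac12s^TH_ks$. The algorithm uses a model $m_k$ and a step $s_k$, with predicted decrease $\pi_k=m_k(x_k)-m_k(x_k+s_k)$. We impose the following conditions, with constants $\kappa_s\ge1$ and $0<\kappa_c<1$.

**A1** $\|s_k\|\le\kappa_s\Delta_k$.

**A2** $\pi_k\ge\kappa_c\max\left\{\|g_k\|\min\left\{\dfrac{\|g_k\|}{1+\|H_k\|},\Delta_k\right\},\ \theta_k\Delta_k^2\right\}$.

**A3** $\pi_k\le P_k(s_k)$.

Conditions A1 and A2 are C4 and C5 of [2], with the gradient norm as criticality measure. Condition A3 holds for the Taylor model plus any nonnegative regularization term that vanishes at $s=0$.

**Algorithm 1. (Second-order NSC [2])**

**Step 0** Given $\delta_1>0$, $0<\gamma_1<\gamma_2<\gamma_3<1<\gamma_4$ and $0<\eta_1\le\eta_2<1$, set $k:=1$.

**Step 1** Stop if $\upsilon_k=0$. Otherwise select $m_k$ and $s_k$ satisfying A1–A3.

**Step 2** Let $\rho_k=(f(x_k)-f(x_k+s_k))/\pi_k$. If $\rho_k\ge\eta_1$, the iteration is *successful* and $x_{k+1}=x_k+s_k$. Otherwise $x_{k+1}=x_k$.

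**Step 3** Select $\delta_{k+1}/\delta_k$ in $[\gamma_1,\gamma_2]$ if $\rho_k<\eta_1$, in $[\gamma_2,\gamma_3]$ if $\eta_1\le\rho_k<\eta_2$, and in $[1,\gamma_4]$ if $\rho_k\ge\eta_2$. Increase $k$ and return to Step 1.

In [2] the radius is $\delta_k^\alpha\upsilon_k^\beta$. Renaming $\delta_k^\alpha$ and $\gamma_i^\alpha$ reduces this to $\alpha=1$, so all powers $\alpha$ are covered.

An *instance* of Algorithm 1 consists of the constants above and a rule for the selections in Steps 1 and 3. The constants, including $\delta_1$, do not depend on $n$ or on the tolerances. The rule may use $n$, $L$, the tolerances, and the values of $f,\nabla f,\nabla^2f$ at $x_1$ and at all trial points evaluated so far. A *randomized* instance may also use a random seed. An instance is *bounded* if it always keeps $\delta_k$ below a further constant $\delta_{\max}$.

Our results involve the exponents

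$$p(\beta)=\begin{cases}2,&0\le\beta\le1/2,\\[2pt] 1+\dfrac1{2\beta},&1/2\le\beta\le1/\sqrt2,\\[6pt] \dfrac{3+4\beta}{2+2\beta},&1/\sqrt2\le\beta\le1,\end{cases}\qquad\quad q(\beta)=\max\left\{2-\beta,\ \frac{2+4\beta}{1+3\beta},\ 1+\beta\right\}.$$

We abbreviate them to $p$ and $q$, and put $d=\max\{0,1+\beta-p\}$. Then $d>0$ exactly when $\beta>1/\sqrt2$. Direct calculation gives

$$5/3<p\le2,\qquad 0\le d\le1/4,\qquad \beta(p-1)-d=\min\{\beta,1/2\}. \tag{1}$$

Let $W_k(R)=\max_{\|s\|\le R}P_k(s)$, and let $\hat s_k(R)$ be a maximizer. The first lemma collects standard facts. Part (b) is the basis of Ye's fixed-radius analysis.

**Lemma 2.1** *Let $f\in\mathcal F(L)$ and $R>0$. Then $\upsilon_k\le2L$, and the following hold.*

*(a) If $\mu>0$ and $\mu\ge\lambda_{\max}(H_k)$, then $W_k(R)\ge\frac12\max\{\|g_k\|\min\{\|g_k\|/\mu,R\},\ \theta_kR^2\}$.*

*(b) $\|\nabla f(x_k+\hat s_k(R))\|\le2W_k(R)/R+LR^2/2$.*

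*(c) If $P_k(s)\ge L\|s\|^3/3$, then $f(x_k)-f(x_k+s)\ge P_k(s)/2$.*

*Proof* We have $\theta_k\le L$ and $\|g_k\|^2\le2L(f(x_k)-\inf f)\le2L^2$. Part (a) follows by testing steps along $-g_k$ and along a leftmost eigenvector.

By [3, Corollary 7.2.2], $s=\hat s_k(R)$ satisfies $(H_k+\lambda I)s=-g_k$ for some $\lambda\ge0$ with $H_k+\lambda I\succeq0$ and $\lambda(R-\|s\|)=0$. Hence $W_k(R)\ge\lambda R^2/2$ and $\|g_k+H_ks\|=\lambda R$. Parts (b) and (c) now follow from the Taylor remainder bounds $L\|s\|^2/2$ for the gradient and $L\|s\|^3/6$ for the function. □

We also need Whitney's extension theorem, which Mascarenhas [15] used to build counterexamples for other optimization methods.

**Lemma 2.2** ([16, Chap. VI, Theorem 4]) *There is an absolute constant $C_W$ with the following property. Let $x_1,\dots,x_N\in\mathbb R^2$ carry data $(f_i,g_i,H_i)$, with $H_i$ symmetric and $|f_i|,\|g_i\|,\|H_i\|\le B$. Suppose that, for all $i<j$ and $h=x_j-x_i$,*

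$$\begin{gathered}\|H_j-H_i\|\le B\|h\|,\qquad \|g_j-g_i-H_ih\|\le B\|h\|^2,\\ |f_j-f_i-g_i^Th-\tfrac12h^TH_ih|\le B\|h\|^3.\end{gathered} \tag{2}$$

*Then the data are the values, gradients and Hessians of a function $f$ for which $|f|$, $\|\nabla^2f\|$ and the Lipschitz constant of $\nabla^2f$ are at most $C_WB$.*

The usual statement also requires (2) for $i>j$. That follows from the case $i<j$, with $3B$ in place of $B$. Auxiliary symbols below are local to each subsection.

## 3 Complexity Bounds for Deterministic Algorithms

### 3.1 A Lower Bound in Two Variables

The construction exploits a conflict. On a gentle slope, an iteration gains only about $\delta\varepsilon^{1+\beta}$, so a small $\delta$ is slow. On the other hand, negative curvature $\theta$ enlarges the radius to $\delta\theta^\beta$, and A2 can then force a step of that order. If this step exceeds $\sqrt\varepsilon$, the gradient can be restored to size $\varepsilon$ at the new point, with a gain as small as $\theta\varepsilon$. So a large $\delta$ is slow too.

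We follow one function until the first long step and then switch to a second construction. This two-phase scheme also appears in [14]. There the long steps are Newton steps for positive definite Hessians, as in [13]. Here negative curvature makes every admissible step long.

Fix a deterministic instance, and put $\Gamma=3\gamma_4\kappa_s$, $A=4/\kappa_c$ and $Q=\Gamma A$. We shall choose constants $K\ge1$, $c_1\in(0,K^{-2}]$ and $c_2>0$, in this order, and then take $\varepsilon$ small. Define

$$M=K^{-2},\quad r=K\sqrt\varepsilon,\quad \nu=\varepsilon/r=Mr,\quad \bar\mu=c_1\varepsilon^{2-p},\quad \delta_*=\delta_1\varepsilon^{-d},\quad N=\lfloor c_2\varepsilon^{-p}\rfloor .$$

Write $x_k=(t_k,y_k)$ and $s_k=(u_k,w_k)$. We prescribe the data $(f_k,g_k,H_k)$ as the algorithm runs. Every step will be accepted.

**Phase I.** This phase is skipped if $d=0$. Otherwise let $T=M/\varepsilon$ and

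$$\varphi(t)=-2\varepsilon t-\tfrac12\varepsilon^2t^2-\varepsilon r\,e^{(t-T)/r}.$$

For small $\varepsilon$, we have on $[0,T]$

$$|\varphi|\le3M,\quad 2\varepsilon\le-\varphi'\le4\varepsilon,\quad -\varphi''=\varepsilon^2+\nu e^{(t-T)/r}\le2\nu,\quad 0<-\varphi'''\le M. \tag{3}$$

Also $-\varphi''\le2\varepsilon^2$ on $[0,T/2]$. We return the data of $(t,y)\mapsto\varphi(t)$ until a step has $u_k\ge r$. The endpoint of that step and all later points belong to Phase II.

**Phase II.** If $x_k$ is the $j$th point of this phase, let $\mu_k=\min\{j\nu,\bar\mu\}$ and $E_k=A\varepsilon^2/\mu_k$. With $\delta_0:=\delta_1$, let $\theta_k,R_k>0$ be the unique solution of

$$R_k=\delta_{k-1}\max\{\varepsilon,\theta_k\}^\beta,\qquad \theta_kR_k^2=E_k .$$

Put $b_k=\Gamma\theta_kR_k$ and return

$$f_k=f_{k-1}-P_{k-1}(s_{k-1}),\qquad g_k=(-b_k,\,2\varepsilon),\qquad H_k=\operatorname{diag}(-\theta_k,\mu_k), \tag{4}$$

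with $f_1=0$ if Phase I is skipped.

We first show that the algorithm can leave Phase I only with a large stepsize parameter.

**Lemma 3.1** *Let $c_2\le M/(8\kappa_s\delta_1)$ and let $\varepsilon$ be small. At each Phase I point $x_k$ with $k\le N$,*

$$0\le t_k\le T,\qquad u_k>0,\qquad P_k(s_k)\le5\varepsilon u_k\le5\kappa_s\sqrt\varepsilon,\qquad \rho_k\ge1 .$$

*Moreover, $u_k\ge r$ implies $\delta_k\ge\delta_*$.*

*Proof* We prove by induction that

$$0\le t_k\le T,\qquad \kappa_s\theta_k\Delta_k\le\varepsilon,\qquad \Delta_k\le\varepsilon^{-1/2}. \tag{5}$$

This holds for $k=1$. Suppose it holds up to $k$. For $i\le k$ we have $P_i(s_i)=u_i(\|g_i\|+\theta_iu_i/2)$, and the second factor lies in $[\varepsilon,5\varepsilon]$. Since $P_i(s_i)>0$, we get $u_i>0$ and the stated bounds on $P_i(s_i)$. By $\varphi'''<0$ or by (4), the actual decrease is at least $P_i(s_i)$. Thus A3 gives $\rho_i\ge1$, and $\delta_1\le\dots\le\delta_k$.

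Suppose that $\delta_k<\delta_*$. Whenever $i\le k$ and $t_i\le T/2$, we have $\upsilon_i\le4\varepsilon$, and so

$$u_i\le4\kappa_s\delta_1\varepsilon^{\beta-d}=4\kappa_s\delta_1\varepsilon^{p-1}\le T/(2N).$$

Inductively, $t_k\le T/2$. Hence $\theta_k\le2\varepsilon^2$, and $u_k<r$ because $p-1>1/2$. This proves the last assertion.

It remains to prove (5) for $k+1$ when $u_k<r$. In that case A2 and A3 give $\theta_k\Delta_k^2=O(\varepsilon^{3/2})$. If $\delta_k\ge\delta_*$, it follows that

$$\theta_k^3\le\theta_k^{1+2\beta}\le\theta_k\Delta_k^2/\delta_*^2=O(\varepsilon^{3/2+2d}).$$

So $\theta_k=o(\sqrt\varepsilon)$ whatever the value of $\delta_k$, uniformly in $k$. By (3), this implies $t_k<T-r$. It also gives $\theta_k\Delta_k=(\theta_k\cdot\theta_k\Delta_k^2)^{1/2}=o(\varepsilon)$, while $\theta_k\ge\varepsilon^2$ gives $\Delta_k=O(\varepsilon^{-1/4})$. Finally, (3) and $u_k<r$ yield $\theta_{k+1}\le3\theta_k$ and $\Delta_{k+1}\le3\gamma_4\Delta_k$. Thus (5) holds for $k+1$. □

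In Phase II, every admissible step is long and gains little.

**Lemma 3.2** *Under the assumptions of Lemma 3.1, let $c_1$ be sufficiently small in terms of $K$. At each Phase II point $x_k$ with $k\le N$, we have $\rho_k\ge1$ and*

$$\begin{gathered}2\varepsilon\le\|g_k\|\le3\varepsilon,\qquad \theta_k\le\nu,\qquad u_k\ge r,\qquad \mu_k|w_k|\le4Q\varepsilon,\\ P_k(s_k)\le2\Gamma^2E_k\le2\Gamma^2A\varepsilon u_k .\end{gathered}$$

*Proof* By (4) and A3, $\rho_k\ge1$ throughout the phase. Together with Lemma 3.1, this gives $\delta_{k-1}\ge\delta_*$.

We claim that $R_k\ge Qr$. For $\beta=0$ this follows from $R_k\ge\delta_1$. If $\beta>0$ and $R_k<Qr$, then $\theta_k>A\varepsilon^{p-1}/(c_1Q^2K^2)$. By (1),

$$R_k\ge\delta_*\theta_k^\beta\ge\delta_1\left(\frac{A}{c_1Q^2K^2}\right)^\beta\sqrt\varepsilon\ge Qr$$

for small $c_1$, a contradiction.

For small $\varepsilon$ we have $\mu_k\ge\nu$, so $E_k\le A\varepsilon r$. Hence $b_k=\Gamma E_k/R_k\le\varepsilon$ and $\theta_k=E_k/R_k^2\le\nu$. The bounds on $\|g_k\|$ follow. They give $R_k\le\Delta_k\le3\gamma_4R_k$, and so $\|s_k\|\le\Gamma R_k$.

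Completing the square,

$$P_k(s_k)=u_k\left(b_k+\tfrac12\theta_ku_k\right)+\tfrac12\kappa_cE_k-\frac{(\mu_kw_k+2\varepsilon)^2}{2\mu_k}. \tag{6}$$

The factor $b_k+\frac12\theta_ku_k$ lies in $[b_k/2,3b_k/2]$. By A2 and A3, $P_k(s_k)\ge\kappa_cE_k$. The first term of (6) is therefore at least $\kappa_cE_k/2$, which forces

$$u_k\ge\frac{\kappa_cE_k}{3b_k}=\frac{\kappa_cR_k}{3\Gamma}\ge r .$$

The first two terms of (6) add up to at most $2\Gamma^2E_k$, which bounds $P_k(s_k)$. Since $P_k(s_k)>0$, we also get $|\mu_kw_k+2\varepsilon|\le2\Gamma\sqrt A\,\varepsilon$, and so $\mu_k|w_k|\le4Q\varepsilon$. □

It remains to realize the data by a single function.

**Theorem 3.1** *For each deterministic instance of Algorithm 1 there is $c>0$ with the following property. For every sufficiently small $\varepsilon>0$, there is a function $f\in\mathcal F(1)$ on $\mathbb R^2$ for which $\|g_k\|>\varepsilon$ for all $k\le c\,\varepsilon^{-p(\beta)}$.*

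*Proof* Let $C$ denote constants that depend only on $\Gamma$ and $A$. By Lemma 3.2, the total decrease in Phase II up to index $N$ is at most

$$2\Gamma^2A\left(c_2/c_1+\varepsilon r(1+\log N)\right).$$

This is at most $M$ when $c_2$ and $\varepsilon$ are small. With (3) and Lemma 3.1, we get $|f_k|\le5M$ and $\|g_k\|,\|H_k\|\le M$. In both phases, $0\le f_k-f_{k+1}\le C\varepsilon u_k$.

We verify (2) with $B=CM$. For two points of Phase I, it follows from (3) and Taylor's theorem.

Now let $i<j$, with $x_j$ in Phase II. Put $X=t_j-t_i\le\|h\|$, and let $l\ge1$ be the number of Phase II points among $x_{i+1},\dots,x_j$. Each of them is reached by a step with first component at least $r$. Thus $X\ge lr$, so $l\nu\le MX$ and $l\varepsilon\le MX^2$.

Set $\mu_k=0$ in Phase I. Since $\mu_k$ is nondecreasing, Lemma 3.2 gives $\mu_i|y_j-y_i|\le4Ql\varepsilon$. Consequently,

$$\begin{gathered}\|H_j-H_i\|\le2l\nu\le2MX,\qquad \|H_ih\|\le2\nu X+4Ql\varepsilon\le CMX^2,\\ \|g_i\|,\|g_j\|\le4MX^2,\qquad |f_j-f_i|\le C\varepsilon X\le CMX^3 .\end{gathered}$$

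These estimates imply (2). Since $C$ does not depend on $K$, we may fix $K$ so that $C_WCM\le1/2$. Lemma 2.2 then gives an interpolant $f\in\mathcal F(1)$.

The same argument applies to each initial segment of the data, so the rule is only ever applied to data that come from $\mathcal F(1)$. Being deterministic, it reproduces $x_1,\dots,x_N$ on $f$, and $\|g_k\|\ge2\varepsilon$ at all these points. □

### 3.2 A Matching Worst-Case Analysis

The lower bound is attained by a simple instance. Let $a=d/p$, so that $a=0$ for $\beta\le1/\sqrt2$.

**Algorithm 2. (Capped NSC with exact steps)**

**Step 0** Set $\delta_1=1$ and $k:=1$.

**Step 1** Stop if $\upsilon_k=0$. Otherwise take $s_k=\hat s_k(\Delta_k)$ and $\pi_k=P_k(s_k)$.

**Step 2** If $\rho_k\ge1/2$, accept the step and set $\delta_{k+1}=\min\{2\delta_k,(k+1)^a\}$. Otherwise reject it and set $\delta_{k+1}=\delta_k/2$. Increase $k$ and return to Step 1.

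By Lemma 2.1(a), this is an instance of Algorithm 1 with $\kappa_s=1$ and $\kappa_c=\eta_1=\eta_2=1/2$. From now on, $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $L$ and $\beta$.

We begin with the consequences of a rejection.

**Lemma 3.3** *Let $f\in\mathcal F(L)$ and $0<\varepsilon<1$. Suppose that, for each $k\le J$, either $\|g_k\|>\varepsilon$ or $\theta_k>\varepsilon^{2/3}$. If $k\le J$ and iteration $k-1$ is unsuccessful, then*

$$\Delta_k\gtrsim\max\{\upsilon_k,\varepsilon^{2/3}\},\qquad \delta_k\gtrsim\Delta_k^{1-\beta}. \tag{7}$$

*Consequently, $\delta_k\gtrsim\varepsilon^{2(1-\beta)/3}$ for all $k\le J$.*

*Proof* Lemma 2.1(c) gives $\pi_{k-1}<L\Delta_{k-1}^3/3$. Also $x_k=x_{k-1}$ and $\Delta_k=\Delta_{k-1}/2$. By A2, $\theta_k\lesssim\Delta_k$ and $\|g_k\|\min\{\|g_k\|,\Delta_k\}\lesssim\Delta_k^3$. As $\|g_k\|\le2L$, the latter implies $\Delta_k\gtrsim\|g_k\|^{2/3}\gtrsim\|g_k\|$. This proves the first bound, and the second follows from $\delta_k=\Delta_k\upsilon_k^{-\beta}$. The last assertion holds because only rejections decrease $\delta_k$. □

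**Theorem 3.2** *Let $f\in\mathcal F(L)$ and $0<\varepsilon_F,\varepsilon_H<1$. Algorithm 2 finds an iterate with $\|g_k\|\le\varepsilon_F$ and $\lambda_{\min}(H_k)\ge-\varepsilon_H$ within*

$$O\big(\max\{\varepsilon_F^{-p(\beta)},\ \varepsilon_H^{-3}\}\big)$$

*iterations. The implied constant depends only on $L$ and $\beta$.*

*Proof* Put $\varepsilon=\min\{\varepsilon_F,\varepsilon_H^{3/p}\}$ and $\sigma=\varepsilon^{p/3}$, so that $\varepsilon^{2/3}\le\sigma\le\varepsilon_H$. Let $N\ge\varepsilon^{-p}$ be an integer such that, for each $k\le2N+1$, either $\|g_k\|>\varepsilon$ or $\theta_k>\sigma$. In particular, $\upsilon_k>\varepsilon$. It suffices to show that $\omega:=N\varepsilon^p\lesssim1$.

Let $S$ be the set of successful iterations in $[N,2N]$, and put

$$B=N^a=\omega^a\varepsilon^{-d},\qquad \Lambda=1+\log(B/\varepsilon).$$

Since $\varepsilon\lesssim\delta_k\le2B$ for $k\le2N+1$, the update rule gives $N\le2|S|+O(\Lambda)$.

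The case $\beta\le1/2$ is routine. There $B=1$ and $\sigma=\varepsilon^{2/3}$. Lemma 3.3 gives $\Delta_k\gtrsim\varepsilon$ always, and $\Delta_k\gtrsim\sigma$ when $\theta_k>\sigma$. Hence $\pi_k\gtrsim\varepsilon^2$, and $N\lesssim\varepsilon^{-2}$.

Assume now that $\beta>1/2$. By (1),

$$D:=\varepsilon(\sqrt\varepsilon/B)^{1/\beta}=\varepsilon^p\omega^{-a/\beta},\qquad D\Lambda\lesssim\varepsilon^{5/3}. \tag{8}$$

Define $G=\{k\in S:\|g_{k+1}\|>\varepsilon\}$ and $Z=\{k\in S:\theta_k>\sigma\}$. If $k\in S\setminus G$, the next element of $S$, if there is one, belongs to $Z$. Therefore

$$N\lesssim|G\cup Z|+\Lambda. \tag{9}$$

*Decrease in one iteration.* Let $k\in G$. If $\Delta_k^2\le\varepsilon/L$, Lemma 2.1(b) gives $\pi_k\ge\varepsilon\Delta_k/4$. Otherwise Lemma 2.1(a) gives $\pi_k\gtrsim\varepsilon\upsilon_k\gtrsim\varepsilon(\sqrt\varepsilon/\delta_k)^{1/\beta}$. Thus

$$k\in G\ \Longrightarrow\ \pi_k\gtrsim\min\{\varepsilon\Delta_k,\ D(B/\delta_k)^{1/\beta}\}. \tag{10}$$

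Lemma 2.1(a) also shows that

$$k\in Z,\ \ \delta_k\gtrsim\sigma^{1-\beta}\ \Longrightarrow\ \Delta_k\gtrsim\sigma,\ \ \pi_k\gtrsim\sigma^3\ge D. \tag{11}$$

If $\delta_k\ge B$, then $\varepsilon\Delta_k\ge\varepsilon^{1+\beta-d}\ge\varepsilon^p$. So $\pi_k\gtrsim D$ for every $k\in G\cup Z$ with $\delta_k\ge B$.

*Decrease in one run.* Split $S$ into maximal runs of consecutive indices. Within a run, $\delta_{k+1}\ge\min\{2\delta_k,B\}$. Hence, from any index $j$ of a run onward, at most

$$\ell_j=\lceil\max\{0,\log_2(B/\delta_j)\}\rceil\lesssim\Lambda$$

of its indices have $\delta_k<B$. In a run that starts at $N$, we discard these $O(\Lambda)$ indices.

Any other run starts at an index $i$ that satisfies (7). Let $j$ be its first index in $G$, or its last index if it does not meet $G$.

- If $i\in Z$, then $\Delta_i\gtrsim\theta_i>\sigma$, and so $\pi_i\gtrsim D$.
- If $j>i$, then $i+1,\dots,j\in Z$, and $\sigma<\theta_{i+1}\le\theta_i+L\Delta_i\lesssim\Delta_i$. By (7), $\delta_i\gtrsim\sigma^{1-\beta}$. Hence (11) applies to $i+1,\dots,j$.

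Whether $j=i$ or $j>i$, we have $\Delta_j\gtrsim\varepsilon^{2/3}$. If $j\in G$, then (8), (10) and $\delta_j\le2B$ give $\pi_j\gtrsim D(1+\ell_j)$. This pays for $j$ and for all later indices of the run with $\delta_k<B$.

Summing over the runs,

$$D\,|G\cup Z|\lesssim D\Lambda+\sum_{k\in S}\pi_k\lesssim1 .$$

By (9), $\omega^{1-a/\beta}=ND\lesssim1$. Since $a\le1/4<\beta$, it follows that $\omega\lesssim1$. □

**Remark 3.1** Theorems 3.1 and 3.2 show that the best deterministic complexity is $\Theta(\varepsilon_F^{-p(\beta)})$ whenever $\varepsilon_H\ge\varepsilon_F^{p(\beta)/3}$. This includes the usual choice $\varepsilon_H=\sqrt{\varepsilon_F}$. For $\beta=1/\sqrt2$, the optimal order is attained by doubling $\delta_k$, up to $1$, after a success and halving it after a failure.

**Remark 3.2** For $\beta=0$, Theorem 3.1 says that no deterministic subproblem solver satisfying A1 and A2 improves the order $\varepsilon_F^{-2}$ of the classical second-order trust-region method. It matters that $\delta_1$ is independent of the tolerance, since Ye's method uses a radius of order $\sqrt{\varepsilon_F}$ from the start.

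## 4 Complexity Bounds for Randomized Algorithms

The function in Theorem 3.1 is tailored to the steps of the algorithm. Against a randomized instance, it must be fixed before the steps are drawn. Throughout this section, the stopping test is $\|g_k\|\le\varepsilon$.

### 4.1 A Lower Bound for Bounded Instances

We again force long steps by negative curvature. In addition, we hide the relevant directions at random in a high-dimensional space, a device used in [9].

**Theorem 4.1** *For each bounded randomized instance of Algorithm 1 there is $c>0$ with the following property. For every sufficiently small $\varepsilon>0$, there are a dimension $n$ and a function $f\in\mathcal F(1)$ on $\mathbb R^n$ such that, with probability at least $1/2$, $\|g_k\|>\varepsilon$ for all $k\le c\,\varepsilon^{-q(\beta)}$.*

*Proof* If $\beta\ge1/\sqrt3$, then $q=1+\beta$. Take $f(t)=-\frac12\sin(8\varepsilon t)$. Every step has length at most $4\kappa_s\delta_{\max}\varepsilon^\beta$, and $|f'(t)|>2\varepsilon$ for $|t|\le1/(8\varepsilon)$. This settles that case, so assume $\beta<1/\sqrt3$.

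*The function.* Fix a smooth $\zeta:\mathbb R\to[0,1]$ with compact support in $(-3,3)$ and $\zeta=1$ on $[-2,2]$. Let $h(X)=(2+X)\zeta(2X)$. Fix also a smooth, compactly supported $\Psi$ with $|\Psi|\le1/4$ and $\Psi(z)=z$ for $|z|\le1/8$.

For a large constant $R$ and a small absolute constant $M$, put

$$\ell=\max\{\varepsilon^\beta/R,\ (\varepsilon^{2\beta}/R)^{1/(1+3\beta)}\},\qquad \omega=\frac{\varepsilon}{M\ell^2},\qquad \bar X=\frac{M\ell}{8R^{3/2}\varepsilon^2}.$$

Then $\varepsilon^{2-q}/R\le\ell\le1$. Since $2-q<1/2$, we have $\omega\to0$ as $\varepsilon\to0$. Moreover,

$$\max\{\varepsilon,\ \varepsilon^2/\ell^3\}^\beta=R\ell. \tag{12}$$

The variables are $x=\ell(X,Y)$, where $X\in\mathbb R$ and $Y=(Y_{j,i})$, with $0\le j\le\lceil\bar X\rceil$ and $1\le i\le I$. Draw indices $i_j$ independently and uniformly from $\{1,\dots,I\}$, and write $Z_j=Y_{j,i_j}$. Define

$$\begin{aligned}F(X,Y)&=\sum_j\zeta(Z_j)\left[\tfrac12\zeta(X-j)Z_j^2-\omega h(X-j)Z_j\right],\\ f(x)&=M\ell^3F(X,Y)-\Psi(eR^{3/2}X),\qquad e=M\ell^3\omega^2 .\end{aligned}$$

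Call $j$ *active* if $|X-j|<3$. At most six indices are active at a point, and the other terms vanish near that point. So $F$ and its first three derivatives are bounded by an absolute constant. Hence $f\in\mathcal F(1)$ for a suitable $M$ and all small $\varepsilon$. Note that $eR^{3/2}\bar X=1/8$.

*One iteration.* Call a point *central* if $0\le X\le\bar X$ and $|Z_j|\le\omega^3$ for all active $j$. Below, $c$ and $C$ are positive constants independent of $R$ and $\varepsilon$, and $\varepsilon$ is taken small after $R$ is fixed.

Suppose first that all active $Z_j$ vanish. Write $h_j,h_j',\zeta_j$ for the values at $X-j$. Then $F=0$, and $2\omega\le\|\nabla F\|\le C\omega$. For a displacement with components $U$ in $X$ and $V_j$ in $Z_j$, the Taylor model of $F$ decreases by

$$\sum_j\left[\omega(h_j+h_j'U)V_j-\tfrac12\zeta_jV_j^2\right]\le C\omega^2(1+U^2),$$

because $\zeta=1$ on the support of $h$. The Hessian form is $\sum_j[\zeta_jV_j^2-2\omega h_j'UV_j]$. It is at least $-\omega^2U^2\sum_jh_j'^2$, with equality for $V_j=\omega h_j'U$. Since $1\le\sum_jh_j'^2\le C$, we get

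$$\omega^2/2\le-\lambda_{\min}(\nabla^2F)\le C\omega^2 .$$

At a general central point, $F$, $\nabla F$ and $\nabla^2F$ differ from these values by $O(\omega^3)$. So if $x_k$ is central and $\delta_1\le\delta_k\le\delta_{\max}$, then

$$\varepsilon<\|g_k\|\le C\varepsilon,\qquad c\,\varepsilon^2/\ell^3\le\theta_k\le C\varepsilon^2/\ell^3 .$$

By (12), $cR\ell\le\Delta_k\le CR\ell$. Let $U$ be the $X$-component of $s_k/\ell$. Conditions A1–A3 give

$$\|s_k\|/\ell\le CR,\qquad cR^2\le\pi_k/e\le R^{3/2}U+C(1+U^2). \tag{13}$$

Here $U^2\le CR|U|$. For large $R$, (13) therefore forces $U\ge c\sqrt R\ge6$ and $\pi_k/e\le(1+CR^{-1/2})R^{3/2}U$.

If the trial point is also central, the actual decrease is at least $e(R^{3/2}U-1)$. We fix $R$ so large that this gives $\rho_k\ge\eta_2$. The step is then accepted and $\delta_{k+1}\ge\delta_k$.

*The probability estimate.* Let $N=\lfloor\bar X/(CR)\rfloor$, with $C$ from (13). This is at least a constant multiple of $\varepsilon^{-q}$. The point $x_1=0$ is central. Suppose that $k<N$ and all earlier trial points were central. Then the new trial point has $0\le X\le\bar X$ and $\|Y\|\le\bar X$.

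Since every step has $U\ge6$, no index active at this point was active before. The corresponding $i_j$ are thus uniform, conditionally on the seed and on the history. At most $\bar X^2/\omega^6$ coordinates of $Y$ exceed $\omega^3$ in modulus. So the trial point fails to be central with conditional probability at most $6\bar X^2/(\omega^6I)$.

For $I\ge12N\bar X^2/\omega^6$, all of $x_1,\dots,x_N$ are central with probability at least $1/2$. By averaging, the same holds for some fixed choice of the indices $i_j$. □

### 4.2 A Matching Worst-Case Analysis

A step of length about $\sqrt\varepsilon$ would either gain about $\varepsilon^{3/2}$ or end the run, but A2 may forbid it. The next algorithm then moves a random distance along a direction of high curvature. This tends to increase the decrease available to a short step at the next point, until such a step becomes admissible.

**Algorithm 3. (Randomized NSC)**

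Given $0<\varepsilon<1$ and $L$, put $r=\sqrt\varepsilon/(2L)$ and $\kappa_c=10^{-10}$. Write $W_k=W_k(\Delta_k)$ and $\mu_k=\lambda_{\max}(H_k)$. Run Algorithm 2 with $a=0$, but take the step from the first case below that applies.

**(i)** If $\Delta_k\le r/(4L)$, $\delta_k<1$ and $W_k\ge\varepsilon\Delta_k/4$, take $s_k=\hat s_k(\min\{\Delta_k,\upsilon_k\})$.

**(ii)** If $\Delta_k>r$ and $W_k(r)\ge2\kappa_cW_k$, take $s_k=\hat s_k(r)$.

**(iii)** If $\Delta_k>r$ and $\mu_k\ge\max\{2L\Delta_k,W_k/r^2\}$, let $\bar s=\frac12\hat s_k(\Delta_k)$ and $t=\sqrt{W_k/(4\mu_k)}$. Let $v$ be a unit eigenvector for $\mu_k$ with $v^T(g_k+H_k\bar s)\le0$. Take $s_k=\bar s+\xi_ktv$, with $\xi_k$ drawn independently and uniformly from $[0,1]$.

**(iv)** Otherwise take $s_k=\hat s_k(\Delta_k)$.

We first check that these steps are admissible.

**Lemma 4.1** *On $\mathcal F(L)$, Algorithm 3 is a bounded instance of Algorithm 1 with $\kappa_s=1$. An iteration of type (i) is successful and gives $\Delta_{k+1}\le r$.*

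*Proof* Cases (ii) and (iv) follow from Lemma 2.1(a).

In case (iii), $t\le r/2$, so $\|s_k\|\le\Delta_k$. Since $g_k^T\hat s_k(\Delta_k)\le0$, we have $P_k(\bar s)\ge W_k/4$. Hence $P_k(s_k)\ge W_k/4-\mu_kt^2/2=W_k/8$, and A2 follows from Lemma 2.1(a).

In case (i), let $R=\min\{\Delta_k,\upsilon_k\}$. If $R=\Delta_k$, the step is exact. Otherwise $\theta_k\le R<\Delta_k\le\sqrt\varepsilon/2$, and scaling the exact step gives

$$W_k(R)\ge\frac R{\Delta_k}\left(W_k-\tfrac12\theta_k\Delta_k^2\right)\ge\frac{\varepsilon R}8\ge\tfrac12\theta_k\Delta_k^2 .$$

The gradient part of A2 then follows from Lemma 2.1(a), because $R\ge\|g_k\|$.

For either value of $R$, we have $\pi_k\ge\varepsilon R/8\ge LR^3/3$, so the step is accepted. Finally, $\upsilon_{k+1}\le\upsilon_k+LR\le2L\upsilon_k$, and so $\Delta_{k+1}\le4L\Delta_k\le r$. □

The next lemma describes the effect of a random step.

**Lemma 4.2** *At an iteration of type (iii), there is $\bar\xi\in[0,1]$, determined before $\xi_k$ is drawn, such that success implies*

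$$W_{k+1}(r)\ge\frac{(\xi_k-\bar\xi)^2}{96\kappa_c}\,W_k(r).$$

*Proof* Let $\phi(z)=f(x_k+\bar s+zv)$. Since $\mu_k\ge2L\Delta_k$, we have $\mu_k/2\le\phi''\le3\mu_k/2$ on $[0,t]$. Let $\bar\xi t$ minimize $|\phi'|$ on this interval, and put $z=|\xi_k-\bar\xi|t\le r$. After a success,

$$|v^Tg_{k+1}|\ge\mu_kz/2,\qquad v^TH_{k+1}v\le3\mu_k/2 .$$

A step of length $z/3$ along $v$ or $-v$ shows that

$$W_{k+1}(r)\ge\mu_kz^2/12=(\xi_k-\bar\xi)^2W_k/48 .$$

Since case (ii) did not apply, $W_k>W_k(r)/(2\kappa_c)$. □

**Theorem 4.2** *For each $f\in\mathcal F(L)$, the expected number of iterations of Algorithm 3 until $\|g_k\|\le\varepsilon$ is $O(\varepsilon^{-q(\beta)}\log(2/\varepsilon))$. The implied constant depends only on $L$ and $\beta$.*

*Proof* We consider only iterations before the stopping test is met, and put $\Lambda=\log(2/\varepsilon)$. The proof of Lemma 3.3 used no property of the step beyond A1 and A2, so $\varepsilon\lesssim\delta_k\le1$.

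Call an iteration *decisive* if it is successful and either $\|g_{k+1}\|\le\varepsilon$ or $\pi_k\ge c\,\varepsilon^q$, where $c=c(L,\beta)>0$ is small. There are $O(\varepsilon^{-q})$ decisive iterations. It suffices to show that, given any history, the expected wait for the next one is $O(\Lambda)$.

*Case I: $\Delta_k\le r$.* Iterations of type (i) double $\delta_k$ and keep $\Delta_k\le r$. After $O(\Lambda)$ of them, an iteration of type (iv) occurs. Let $k$ now denote its index.

If $W_k\ge\varepsilon\Delta_k/4$, the iteration is successful by Lemma 2.1(c). As (i) does not apply, either $\Delta_k>r/(4L)$ or $\delta_k=1$. Hence $\pi_k\gtrsim\min\{\varepsilon^{3/2},\varepsilon^{1+\beta}\}\ge\varepsilon^q$.

If $W_k<\varepsilon\Delta_k/4$, a success gives $\|g_{k+1}\|\le\varepsilon$ by Lemma 2.1(b). A failure gives

$$W_{k+1}\le W_k<L\Delta_k^3/3\le\varepsilon\Delta_{k+1}/6,$$

so the same situation recurs. There are at most $O(\Lambda)$ consecutive failures. Thus, in Case I, a decisive iteration always occurs within $O(\Lambda)$ iterations.

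*Case II: $\Delta_k>r$.* A successful iteration of type (ii) is decisive, because $\|g_{k+1}\|>\varepsilon$ implies $\pi_k\gtrsim\varepsilon r$ by Lemma 2.1(b).

We claim the same for type (iv). There, either $W_k\ge2L\Delta_kr^2\gtrsim\varepsilon^{3/2}$, or $\mu_k<2L\Delta_k$. In the second event, Lemma 2.1(a) gives $W_k\gtrsim\varepsilon^{3/2}$ or

$$W_k\Delta_k\gtrsim\|g_k\|^2. \tag{14}$$

If $\upsilon_k=\|g_k\|$, then $\Delta_k\le\|g_k\|^\beta$, and (14) gives $W_k\gtrsim\varepsilon^{2-\beta}$. If $\upsilon_k=\theta_k$, then $\Delta_k\le\theta_k^\beta\le(2W_k/\Delta_k^2)^\beta$. So $\Delta_k\lesssim W_k^{\beta/(1+2\beta)}$, and (14) gives $W_k\gtrsim\varepsilon^{(2+4\beta)/(1+3\beta)}$. In all cases $W_k\gtrsim\varepsilon^q$, which proves the claim.

Let $I_k$ be the indicator that iteration $k$ belongs to Case II and is not decisive. Such an iteration is either a failure or a success of type (iii). Put $V_k=W_k(r)/\delta_k$. By Lemma 2.1, $\varepsilon^2\lesssim V_k\lesssim\varepsilon^{-1}$ before termination.

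A failure doubles $V_k$. By Lemma 4.2, a success of type (iii) multiplies it by at least $(\xi_k-\bar\xi)^2/(192\kappa_c)$. Since $\int_0^1|\xi-\bar\xi|^{-1/2}d\xi\le2\sqrt2$,

$$\mathbb E\big[I_kV_{k+1}^{-1/4}\mid\text{history}\big]\le\left(2^{-1/4}+2\sqrt2\,(192\kappa_c)^{1/4}\right)V_k^{-1/4}\le0.9\,V_k^{-1/4},$$

where the product on the left is read as zero when $I_k=0$. Iterating this inequality, the conditional probability of $j$ consecutive iterations with $I_k=1$ is $O(\varepsilon^{-3/4}0.9^j)$. So after an expected $O(\Lambda)$ iterations, we reach a decisive iteration or Case I. □

**Remark 4.1** Table 1 compares the exponents. We have $q(\beta)<p(\beta)$ for $0<\beta<1/\sqrt2$. The comparison is fair, because Theorem 3.1 also allows the rule to know $\varepsilon$ and $L$, and holds for every $\kappa_c$. For $\beta>1/\sqrt2$ the inequality is reversed, since Algorithm 2 then lets $\delta_k$ grow without bound.

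**Table 1** Best exponent of $1/\varepsilon$ for reaching $\|g_k\|\le\varepsilon$ with an instance of Algorithm 1

| $\beta$ | Deterministic | Bounded randomized (up to a logarithm) |
|---|---|---|
| $0$ (classical trust region) | $2$ | $2$ |
| $1/2$ | $2$ | $8/5$ |
| $1/\sqrt3$ | $1+\sqrt3/2\approx1.866$ | $1+1/\sqrt3\approx1.577$ (minimum) |
| $1/\sqrt2$ | $1+1/\sqrt2\approx1.707$ (minimum) | $1+1/\sqrt2$ |
| $1$ (second-order Fan–Yuan) | $7/4$ | $2$ |

## 5 Conclusions

For exact Hessians, Taylor or regularized models, and constants independent of the tolerances, the exponent of $\varepsilon_F$ in the second-order NSC bound of [2] can be lowered from $3$ to $1+1/\sqrt2$ by a suitable instance. No deterministic instance does better. For the first-order test, bounded randomized instances reach $1+1/\sqrt3$ up to a logarithm, and no smaller exponent. Both values exceed the exponent $3/2$ of cubic regularization, so the obstruction lies in the rules of the framework.

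Several questions remain. Our lower bounds concern only the gradient tolerance, and they do not cover modified Hessians or models that violate A3. In the randomized case, we do not know whether the logarithm is needed, or whether an unbounded stepsize parameter can beat $1+1/\sqrt3$. Algorithm 3 serves to establish the exponent and is not proposed as a practical method.

## References

1. Toint, Ph.L.: Nonlinear stepsize control, trust regions and regularizations for unconstrained optimization. Optim. Methods Softw. **28**, 82–95 (2013)
2. Grapiglia, G.N., Yuan, J., Yuan, Y.: Nonlinear stepsize control algorithms: complexity bounds for first- and second-order optimality. J. Optim. Theory Appl. **171**, 980–997 (2016)
3. Conn, A.R., Gould, N.I.M., Toint, Ph.L.: Trust-Region Methods. SIAM, Philadelphia (2000)
4. Fan, J., Yuan, Y.: A new trust region algorithm with trust region radius converging to zero. In: Proceedings of the 5th International Conference on Optimization: Techniques and Applications, pp. 786–794. Hong Kong (2001)
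5. Cartis, C., Gould, N.I.M., Toint, Ph.L.: Complexity bounds for second-order optimality in unconstrained optimization. J. Complex. **28**, 93–108 (2012)
6. Rieussec, J., Bastin, F.: Structural conditions on trust-region radius updates. Part II: second-order convergence and asymptotic radius behaviour. arXiv:2610.26137 (2026)
7. Curtis, F.E., Lubberts, Z., Robinson, D.P.: Concise complexity analyses for trust region methods. Optim. Lett. **12**, 1713–1724 (2018)
8. Nesterov, Yu., Polyak, B.T.: Cubic regularization of Newton method and its global performance. Math. Program. **108**, 177–205 (2006)
9. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
10. Curtis, F.E., Robinson, D.P., Samadi, M.: A trust region algorithm with a worst-case iteration complexity of $O(\epsilon^{-3/2})$ for nonconvex optimization. Math. Program. **162**, 1–32 (2017)
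11. Hamad, F., Hinder, O.: A simple and practical adaptive trust-region method. arXiv:2412.02079 (2024)
12. Jiang, Y., He, C., Zhang, C., Ge, D., Jiang, B., Ye, Y.: Beyond nonconvexity: a universal trust-region method with new analyses. arXiv:2311.11489 (2023)
13. Cartis, C., Gould, N.I.M., Toint, Ph.L.: On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. SIAM J. Optim. **20**, 2833–2852 (2010)
14. Jiang, Y., Marumo, N., Jiang, B., Takeda, A.: The price of adaptivity for trust region methods in nonconvex optimization. arXiv:2612.08428 (2026)
15. Mascarenhas, W.F.: The divergence of the BFGS and Gauss Newton methods. Math. Program. **147**, 253–276 (2014)
16. Stein, E.M.: Singular Integrals and Differentiability Properties of Functions. Princeton University Press, Princeton (1970)
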